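# Fully Dynamic Online Selection with Changing Activity Times: Tight Limits on No-α-Regret Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated *fully dynamic online selection*, $m$ elements arrive in each of $T$ stages, and a selected element constrains later choices during its activity time. Avadhanula et al. (2023) gave no-$\alpha$-regret algorithms with constant $\alpha$ for fixed activity times, and asked whether they extend to constraints that change between stages. We show that they do not extend with regret polynomial in $m$, when the benchmark is the best fixed set executed greedily.

For a single resource, with activity times revealed only upon selection, the optimal ratio is $(1+o(1))\log_2T/m$ whenever $\log m\ll\log T\ll m$. Up to a constant factor, the lower bound persists when every activity time is known in advance to within one time unit. For matchings in hypergraphs with edges of size at most three, selecting one random element is asymptotically optimal as long as $\log T\ll\sqrt m$.

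Finally, assume that pseudorandom generators in $\mathsf{NC}^0$ with polynomial stretch exist. Then, for a single resource, polynomial-time algorithms with polynomial regret attain ratio $C/m$ for every constant $C$, but no ratio $\omega(1/m)$, even if activity times are announced at the start of each stage.

## 1 Introduction

Suppose that an inspector is offered the same $m$ tasks every day, in the same order. An accepted task yields a reward and keeps her busy for a while, and tasks that arrive in the meantime are lost. She would like to do nearly as well as the best fixed list of tasks to accept.

This is the simplest case of the repeated problem of Avadhanula, Celli, Colini-Baldeschi, Leonardi and Russo (2023). In their model, an adversary chooses new weights at every stage, while activity times are fixed and known. They turn an $\alpha$-competitive temporal online contention resolution scheme into an algorithm with $\alpha$-regret $\tilde O(m\sqrt T)$ or $\tilde O(T^{2/3})$, depending on the feedback and on the access to the scheme.

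In practice, the length of a task varies from day to day, just as its reward does. Avadhanula et al. close by asking whether their algorithms can be adapted to an adversary who changes the constraint family at each stage. We study the case in which the packing constraint and the arrival order stay fixed, and only the activity times change.

The question does not specify a benchmark. We use the best fixed set $S$ *executed greedily*: each element of $S$ is selected unless it is blocked when it arrives. For fixed activity times, this is exactly their benchmark. Selecting one uniformly random element per stage gives ratio $1/m$, and we show that very little more is possible.

### 1.1 Our Contributions

Call regret *polynomial* if it is at most $m^cT^{1-\gamma}$ for constants $c,\gamma>0$. The table gives the best ratio attainable with polynomial regret for a single resource. An entry $\Theta(f)$ means that every ratio $O(f)$ is attainable and no ratio $\omega(f)$ is. Starred entries use the cryptographic Assumption 1 for the lower bound.

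| Activity times | Unlimited computation | Polynomial time |
|---|---|---|
| Fixed and known | $1$ (known) | $1$ (known) |
| Changing, announced, full feedback | $1$ (Hedge) | $\Theta(1/m)^*$ |
| Changing, revealed upon selection | $\Theta(\log m/m)$ | $\Theta(1/m)^*$ |

**A sharp threshold.** For a single resource with activity times revealed upon selection, the optimal ratio is $(1+o(1))\log_2T/m$ when $\log m\ll\log T\ll m$ (Theorems 1 and 4, Corollary 1). A constant ratio needs exponentially many stages. The lower bound allows full feedback on the weights, while the algorithm needs only semi-bandit feedback.

**Small changes and richer constraints.** In the same model, the ratio is $O(\log(mT)/m)$ even if each activity time takes one of two known consecutive values (Theorem 2). For matchings in hypergraphs with edges of size at most three, it is $(1+o(1))/m$ when $\log T\ll\sqrt m$ (Theorem 3).

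**A computational threshold.** Announcing the activity times removes the statistical obstacle. Under Assumption 1, however, efficient algorithms with polynomial regret still cannot reach $\omega(1/m)$ (Theorem 5). We also consider a weaker benchmark, in which $S$ is paid only when all of $S$ is feasible. If activity times are hidden during the stage, efficient algorithms with polynomial regret cannot reach ratio $m^{-1+\varepsilon}$ against it unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 6).

A single resource is a special case of a matroid, matching or knapsack constraint. The single-resource lower bounds therefore apply to all three classes.

### 1.2 Related Work

With fixed activity times and one resource, feasible sets are paths in an acyclic graph. Exact regret $\mathrm{poly}(m)\sqrt T$ is then attainable efficiently with semi-bandit feedback (György et al. 2007).

With changing activity times, the problem is a special *Markov decision process with adversarial transitions*. For general processes of this kind, Abbasi-Yadkori et al. (2013) proved computational hardness by encoding parities. Tian et al. (2021) and Liu, Wang and Jin (2022) proved exponential regret lower bounds. Schlisselberg, Lancewicki and Mansour (2026) obtain regret exponential only in the number of adversarial steps per episode, and the factor $2^k$ in our Lemma 4 reflects the same phenomenon.

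We take the idea of a *combination lock* from this literature. Those results concern exact regret and do not determine approximation ratios. Moreover, our learner can reach any element by discarding the earlier ones, so she can enter a lock near its end. A tight bound requires a lock that is wide throughout and wastes almost no elements.

For *sleeping bandits* (Kleinberg, Niculescu-Mizil and Sharma 2010), exact regret is as hard as learning DNFs (Kanade and Steinke 2014; Kale, Lee and Pál 2016). Emamjomeh-Zadeh et al. (2021) give efficient approximate-regret algorithms and remark that lower bounds on the ratio are scarce. They measure losses against rankings, so our results do not settle their problem.

Deriving hardness of learning from cryptography goes back to Kearns and Valiant (1994), and Daniely and Vardi (2021) used local pseudorandom generators for this purpose. Our reduction needs an additional load-balancing step in order to lose only a constant factor.

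## 2 Preliminaries

The ground set is $\mathcal E=[m]$ with $m\ge2$, and element $e$ arrives at time $e$. We are given a packing (downward-closed) family $\mathcal I\subseteq2^{\mathcal E}$ that contains all singletons. Each element has a weight $w_e\in[0,1]$ and an activity time $d_e\in\{0,\dots,m\}$. If selected, $e$ is *active* from time $e$ through time $e+d_e$.

An arriving element is *blocked* if, together with the active selected elements, it does not form a set in $\mathcal I$. Every unblocked element is irrevocably selected or discarded. We write $\mathcal I^{\mathbf d}$ for the family of sets that can be selected in full.

Except in Section 3.3, we consider a *single resource*: $\mathcal I$ consists of the sets of size at most one. We then say that $e$ *points to* $\min\{e+d_e+1,m+1\}$, the first position that it does not block. We usually specify activity times through these pointers.

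An *input* is a sequence $(\mathbf w_t,\mathbf d_t)_{t\in[T]}$ fixed in advance. Each stage starts with no active element. The horizon $T$ is known, and $\mathrm{ALG}$ denotes the expected total weight that the algorithm selects.

**Definition 1 (Benchmark and $\alpha$-regret).** Let $F_t(S)$ be the weight collected in stage $t$ by selecting every unblocked element of $S$ and nothing else. Set

$$\mathrm{OPT}=\max_{S\subseteq\mathcal E}\sum_{t=1}^TF_t(S).$$

The *$\alpha$-regret* is $\alpha\,\mathrm{OPT}-\mathrm{ALG}$. It is *polynomial* if there are constants $c,\gamma>0$ such that it is at most $m^cT^{1-\gamma}$ for all large $m$, all $T$ and all inputs.

If $\mathbf d_t=\mathbf d$ for all $t$, executing $S$ selects the same member of $\mathcal I^{\mathbf d}$ in every stage. Hence $\mathrm{OPT}$ is then the value of the best fixed feasible set.

**Feedback.** With *hidden* activity times, the algorithm learns $(w_{t,e},d_{t,e})$ only upon selecting $e$. With *announced* activity times, it also receives $\mathbf d_t$ at the start of stage $t$ and $\mathbf w_t$ at its end. In the announced model, Hedge over all $2^m$ sets has exact regret $O(m^{3/2}\sqrt T)$ (Freund and Schapire 1997).

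**Observation 1.** Selecting one uniformly random element per stage gives $\mathrm{ALG}=\frac1m\sum_{t,e}w_{t,e}\ge\mathrm{OPT}/m$.

Throughout, $L=\log_2(mT)$, and $d_{\mathrm{TV}}$ denotes total variation distance.

## 3 Lower Bounds for Hidden Activity Times

All bounds in this section hold even if the whole vector $\mathbf w_t$ is revealed at the end of stage $t$. In each stage, one element has weight $1$ and all others have weight $0$. A secret set always reaches that element, while the algorithm can only guess where it is.

**Definition 2 (Lock).** A *lock of width $W$* consists of a distribution over vectors $\mathbf d$ and a finite family of sets $S_\sigma$, indexed by *keys* $\sigma$, with two properties.

1. The last $W$ elements, called *prizes*, have activity time $m$, and no two of them can be selected together.
2. For every $\sigma$ and every $\mathbf d$ in the support, executing $S_\sigma$ selects a prize $z(\sigma,\mathbf d)$.

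The *view* of a deterministic one-stage strategy is the list of non-prize elements that it selects, with their activity times. Let $U$ be the uniform distribution on prizes. The lock has *leakage at most $\delta$* if, for every such strategy and every possible view $V$,

$$\mathbb E_\sigma\; d_{\mathrm{TV}}\big(\text{law of }z(\sigma,\mathbf d)\text{ given }V,\ U\big)\le\delta,$$

where $\sigma$ is uniform and independent of $\mathbf d$.

A lock with fewer than $m$ elements can be padded with initial elements that have activity time $0$ and belong to no $S_\sigma$.

**Lemma 1.** *Given a lock of width $W$ and leakage at most $\delta$, every algorithm has an input with $\mathrm{OPT}=T$ and $\mathrm{ALG}\le T/W+\delta T^2$.*

*Proof.* Draw $\mathbf d_1,\dots,\mathbf d_T$ independently from the lock. Under $\mathbb P_\sigma$, the unit weight of stage $t$ is placed on $z_t=z(\sigma,\mathbf d_t)$, so $\mathrm{OPT}=T$. Under $\mathbb P_0$, it is placed on an independent uniform prize $z_t$.

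Fix the random bits of the algorithm. Let the *record* of stage $t$ be $(V_t,z_t)$, where $V_t$ is the view. Given the earlier records, the algorithm follows a deterministic strategy, and the prize that it selects, if any, is determined by $V_t$. Its total reward is therefore a function of the records. It takes values in $[0,T]$ and has mean at most $T/W$ under $\mathbb P_0$.

Given the earlier records, $V_t$ has the same law under both measures. The distance between the two conditional laws of the next record is thus

$$\Delta_t(\sigma)=\mathbb E_{V_t}\,d_{\mathrm{TV}}\big(\text{law of }z(\sigma,\mathbf d_t)\text{ given }V_t,\ U\big).$$

Coupling the records stage by stage shows that the two laws of the record sequence are at distance at most $\sum_t\mathbb E_0\Delta_t(\sigma)$. Since $\mathbb P_0$ does not depend on $\sigma$, the average of this sum over $\sigma$ is at most $T\delta$.

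Hence the mean reward under $\mathbb P_\sigma$, averaged over $\sigma$ and the random bits, is at most $T/W+T\cdot T\delta$. Some key and some sequence $\mathbf d_1,\dots,\mathbf d_T$ do no better than this average. ∎

### 3.1 A Sharp Bound for a Single Resource

Our first lock alternates between adding a secret number to the current position and applying a random permutation. The addition spends almost exactly $W$ elements per secret bit, which gives the sharp constant.

Fix integers $n,P\ge1$ and $W\ge2^n$. The *adder lock* has $P$ phases, followed by prizes numbered $0,\dots,W-1$. Phase $j$ consists of the elements

$$(j,a,f),\qquad 0\le a\le W+2^n-2,\quad 1\le f\le n+1,$$

in lexicographic order. We call $a$ the *segment*. In each stage, draw independent uniform permutations $\rho_1,\dots,\rho_P$ of $\mathbb Z_W$ and set the pointers as follows.

- A *digit* $(j,a,f)$, with $f\le n$, points to $(j,a+2^{f-1},f+1)$. If that element does not exist, it points to $m+1$.
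- An *exit* $(j,a,n+1)$ points to $(j+1,\rho_j(a\bmod W),1)$. If $j=P$, it points to prize $\rho_P(a\bmod W)$.

A key is a vector $\sigma\in\{0,\dots,2^n-1\}^P$. The set $S_\sigma$ contains all exits and prizes. It contains the digit $(j,a,f)$ exactly when $2^{f-1}$ occurs in the binary expansion of $\sigma_j$.

**Example 1.** Let $n=2$ and $\sigma_j=2$, and suppose that $S_\sigma$ enters phase $j$ at $(j,5,1)$. It discards this digit, selects $(j,5,2)$, and arrives at the exit $(j,7,3)$.

In general, $S_\sigma$ enters phase $j$ in some segment $z_{j-1}<W$ and selects the exit of segment $z_{j-1}+\sigma_j$. Therefore

$$z_0=0,\qquad z_j=\rho_j\big((z_{j-1}+\sigma_j)\bmod W\big),\qquad z(\sigma,\mathbf d)=z_P.$$

**Lemma 2.** *The adder lock has $P(n+1)(W+2^n-1)+W$ elements and leakage at most $\big(2^{-n}+\frac1{W-1}\big)^P$.*

*Proof.* The count is immediate. Among the non-prize elements, only exits have random activity times, and an exit blocks the rest of its phase. A view therefore reveals at most one value $\rho_j(y_j)=y'_j$ of each permutation. Given the view, the permutations are independent and uniform subject to these values.

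If no value of some $\rho_j$ is revealed, then $z_j$ is uniform, and so is $z_P$. Suppose instead that one value of each permutation is revealed, and put $y'_0=0$. We claim that, given the view and $\sigma$,

$$\Pr[z_j=y]=\frac1W+\beta_j\Big(\mathbf 1[y=y'_j]-\frac1W\Big)\qquad\text{for all }y\in\mathbb Z_W,$$

where $\beta_0=1$ and

$$\beta_j=\begin{cases}\beta_{j-1}&\text{if }\sigma_j\equiv y_j-y'_{j-1}\pmod W,\\[2pt] -\beta_{j-1}/(W-1)&\text{otherwise.}\end{cases}$$

The claim holds for $j=0$. For $j\ge1$, the permutation $\rho_j$ is independent of $z_{j-1}$, and it sends each point other than $y_j$ to a uniform point other than $y'_j$. The law of $z_j$ thus has the stated form for some $\beta_j$. Since $\Pr[z_j=y'_j]=\Pr[z_{j-1}\equiv y_j-\sigma_j]$, we get

$$\beta_j\Big(1-\frac1W\Big)=\beta_{j-1}\Big(\mathbf 1[y_j-\sigma_j\equiv y'_{j-1}]-\frac1W\Big),$$

which proves the claim.

The distance of $z_P$ from uniform is at most $|\beta_P|$. Given the view, the $\sigma_j$ are independent and uniform over $2^n$ distinct residues. Hence $\mathbb E_\sigma|\beta_P|\le\big(2^{-n}+\frac1{W-1}\big)^P$. ∎

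**Theorem 1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds whenever $L\le c_\varepsilon m$. For a single resource with hidden activity times, every algorithm has an input with*

$$\mathrm{OPT}=T\qquad\text{and}\qquad\mathrm{ALG}\le(1+\varepsilon)\,\frac{\log_2(mT)}m\,T.$$

*Proof.* Choose $n\ge2$ with $(1+2^{1-n})\frac{n+1}{n-1}<1+\varepsilon$, and set

$$P=\Big\lceil\frac L{n-1}\Big\rceil+1,\qquad W=\Big\lfloor\frac m{P(n+1)+1}\Big\rfloor-2^n.$$

The adder lock then has at most $m$ elements. Also, $P(n+1)+1\le\frac{n+1}{n-1}L+2n+3$.

The hypothesis gives $m/L\ge1/c_\varepsilon$ and $L\ge\log_2m\ge\log_2(1/c_\varepsilon)$. Thus, for fixed $n$ and $c_\varepsilon\to0$,

$$W\ge(1-o(1))\,\frac{n-1}{n+1}\cdot\frac mL.$$

In particular, $W>2^n$ for small $c_\varepsilon$, so the leakage is at most $2^{-(n-1)P}\le2^{1-n}/(mT)$. Lemma 1 gives $\mathrm{ALG}\le(1+2^{1-n})T/W$. This is at most $(1+\varepsilon)LT/m$ when $c_\varepsilon$ is small enough. ∎

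### 3.2 Changes of One Time Unit

The exits of the adder lock have widely varying activity times. At the cost of a constant factor, the smallest possible variation suffices.

**Theorem 2.** *For all $m\ge2$ and $T\ge1$ there is a vector $\mathbf D$, known to the algorithm, with the following property. For a single resource with hidden activity times, every algorithm has an input with $d_{t,e}\in\{D_e,D_e+1\}$ for all $t,e$, with $\mathrm{OPT}=T$, and with $\mathrm{ALG}\le112\,LT/m$.*

*Proof.* If $m<56L$, any input with one unit weight per stage on a fixed element will do. Otherwise, let $P=\lceil8L\rceil$, and let $W=2^h$ be the largest power of two with $(3P+1)W\le m$. Since $3P+1\le28L$, we have $W\ge2$ and $W>m/(56L)$.

Choose $g_1,\dots,g_P\in\mathbb F_2^h$ such that every nonzero linear functional is nonzero on at least $P/4$ of them. Such vectors exist: by Hoeffding's inequality and a union bound, a uniformly random choice fails with probability at most $We^{-P/8}<1$.

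**Construction.** There are $P$ rounds, followed by prizes indexed by $\mathbb F_2^h$. Round $i$ has two blocks.

- The *choice block* consists of the elements $(i,y,b)$, for $y\in\mathbb F_2^h$ and $b\in\{0,1\}$, in lexicographic order.
- The *relay block* consists of the elements $(i,y)$. If $g_i\ne0$, they are ordered so that $(i,y)$ and $(i,y+g_i)$ are adjacent.

In each stage, draw independent uniform bits $r_{i,b}$. The element $(i,y,b)$ points to the relay $(i,y+r_{i,b}g_i)$. The relay $(i,y)$ points to $(i+1,y,0)$, or to prize $y$ if $i=P$. Every activity time thus lies in a known pair of consecutive values.

For a key $\sigma\in\{0,1\}^P$, let $S_\sigma$ contain all relays, all prizes and all elements $(i,y,\sigma_i)$. Then

$$z(\sigma,\mathbf d)=\sum_{i=1}^Pr_{i,\sigma_i}\,g_i.$$

**Leakage.** A strategy selects at most one element of each choice block. So, given a view, there are indices $b_i$ such that the bits $r_{i,1-b_i}$ are uniform and independent of each other and of the remaining bits. The prize is therefore uniform whenever $\{g_i:\sigma_i\ne b_i\}$ spans $\mathbb F_2^h$.

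If these vectors do not span, there is a nonzero functional $\chi$ such that $\sigma_i=b_i$ for all $i$ with $\chi(g_i)\ne0$. By a union bound, this has probability at most $W2^{-P/4}\le W/(mT)^2$ over $\sigma$. Lemma 1 now gives

$$\mathrm{ALG}\le\frac TW+\frac W{m^2}\le\frac{2T}W\le\frac{112\,LT}m.\qquad∎$$

### 3.3 Hypergraph Matchings

For slightly richer constraints, even the logarithmic gain over Observation 1 disappears. Here the elements are the edges of a hypergraph, with parallel edges allowed, and $\mathcal I$ consists of the sets of pairwise disjoint edges.

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $L\le\sqrt m/C$, some hypergraph with $m$ edges of size at most three has the following property. With hidden activity times, every algorithm has an input with*

$$\mathrm{OPT}=T\qquad\text{and}\qquad\mathrm{ALG}\le\Big(1+\frac{CL}{\sqrt m}\Big)\frac Tm.$$

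*Proof.* Let $P=\lceil2L\rceil+1$ and $X=\lfloor\sqrt m\rfloor-3P-2$. Then $X\ge\sqrt m-15L$, and $X\ge5$ if $C$ is large. The edges arrive in three groups.

1. Two independent adder locks with $n=2$, width $X$ and $P$ phases. In copy $i\in\{1,2\}$, prize $y$ is the edge $\{x_i,u_{i,y}\}$, and every other element is the edge $\{x_i\}$. Each copy thus behaves as its own single resource.
2. The edges $\{u_{i,y},v_{i,y}\}$, for $i\in\{1,2\}$ and $y\in\mathbb Z_X$, with activity time $m$.
3. The edges $\{x_0,v_{1,y},v_{2,y'}\}$, for $y,y'\in\mathbb Z_X$, with activity time $m$. These $X^2$ edges are the prizes of the new lock.

The number of edges is $X^2+4X+6P(X+3)\le(X+3P+2)^2\le m$.

A key is a pair of keys for the two copies. Its set contains the two corresponding sets and all edges of groups 2 and 3. Suppose that the copies reach their prizes $y$ and $y'$. In group 2, exactly $\{u_{1,y},v_{1,y}\}$ and $\{u_{2,y'},v_{2,y'}\}$ are blocked, and all other edges are selected. The only unblocked edge of group 3 is then $\{x_0,v_{1,y},v_{2,y'}\}$, so we have a lock of width $X^2$.

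Given a view, the permutations of both copies are independent and uniform subject to at most one revealed value each. Hence $y$ and $y'$ are independent, and the computation in Lemma 2 applies to each of them. The leakage is at most $2\cdot2^{-P}\le(mT)^{-2}$. Lemma 1 gives $\mathrm{ALG}\le T/X^2+1/m^2$, which implies the claim for large $C$. ∎

## 4 No-α-Regret Algorithms for Changing Activity Times

We now match Theorem 1. The idea is to join the execution of the benchmark in the middle and to follow it for only $k$ decisions.

A *$k$-step policy* has a start $j\in[m]$ and discards all earlier elements. It then decides on the next $k$ unblocked elements, or on fewer if the stage ends, and discards the rest. Each decision is a function of the *history* $(p_1,a_1,\dots,p_{i-1},a_{i-1},p_i)$. Here $p_1=j,p_2,\dots$ are the unblocked elements met so far, and $a_1,a_2,\dots$ are the decisions taken on them. The *trace* is the complete sequence, which ends with the position reached after the last decision.

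Let $\pi_{S,j}$ be the $k$-step policy with start $j$ that selects an element exactly when it belongs to $S$. Put $\alpha_k=k/(m+k-1)$.

**Lemma 3.** *For every input and every $S$, some policy $\pi_{S,j}$ earns at least $\alpha_k\sum_tF_t(S)$.*

*Proof.* Form a list of $m+k-1$ starts, consisting of $k$ copies of $1$ and one copy of each of $2,\dots,m$. Fix a stage, and let $1=p_1<p_2<\cdots$ be the elements that arrive unblocked when $S$ is executed. The policy $\pi_{S,p_i}$ meets $p_i,\dots,p_{i+k-1}$, as far as they exist, and treats them as $S$ does.

Suppose that $S$ selects $p_i$. If $i\le k$, then $p_i$ is selected under the $k$ copies of start $1$. Otherwise, it is selected under the starts $p_{i-k+1},\dots,p_i$. The rewards of the listed policies therefore sum to at least $kF_t(S)$. Sum over the stages and take the best start. ∎

A policy is *consistent* with a trace if it has the same start and prescribes each decision of the trace at the corresponding history. The following algorithm is a form of EXP4 (Auer et al. 2002).

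> **Algorithm 1: Exponential weights over traces.**
>
> **Input:** a class $\Pi$ of $k$-step policies and a rate $\eta$.
>
> For $t=1,\dots,T$:
> 1. Draw and play a policy from $q_t(\pi)\propto\exp\big(-\eta\sum_{s<t}\hat\ell_s(\pi)\big)$.
> 2. Observe the trace $\theta_t$ and the loss $\ell_t=k-(\text{weight selected})$.
> 3. Let $Q_t$ be the $q_t$-probability of the policies consistent with $\theta_t$.
> 4. Set $\hat\ell_t(\pi)=\ell_t/Q_t$ for these policies, and $\hat\ell_t(\pi)=0$ for all others.

**Lemma 4.** *For a suitable $\eta$, Algorithm 1 has regret at most $k\sqrt{2m\,2^k\,T\ln|\Pi|}$ against the best policy in $\Pi$.*

*Proof.* A policy is consistent with $\theta_t$ exactly when its own trace in stage $t$ is $\theta_t$. Policies with the same trace have the same loss, so $\hat\ell_t(\pi)$ is an unbiased estimate of the loss of $\pi$. Moreover, $\langle q_t,\hat\ell_t\rangle=\ell_t$.

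In a fixed stage, a trace is determined by the start and at most $k$ binary decisions, so at most $m2^k$ traces can occur. A trace of probability $Q$ contributes at most $Q\cdot k^2/Q$ to $\mathbb E\langle q_t,\hat\ell_t^2\rangle$. This expectation is therefore at most $k^2m2^k$.

For nonnegative losses, exponential weights satisfies

$$\sum_t\langle q_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\pi)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_t\langle q_t,\hat\ell_t^2\rangle\qquad\text{for all }\pi\in\Pi$$

(Bubeck and Cesa-Bianchi 2012, proof of Theorem 3.1). Take expectations and optimize $\eta$. ∎

**Theorem 4.** *Consider a single resource with hidden activity times, and let $k\in[m]$.*

1. *Some algorithm has $\alpha_k$-regret at most $2km\sqrt{2^kT}$.*
2. *Some algorithm has $\alpha_k$-regret $m^{O(k)}\sqrt T$ and uses $m^{O(k)}$ arithmetic operations per stage.*

*Proof.* For part 1, take $\Pi=\{\pi_{S,j}\}$. Then $\ln|\Pi|\le\ln(m2^m)\le2m$, and Lemmas 3 and 4 give the bound.

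For part 2, let $\Pi$ contain all $k$-step policies. There are at most $(2m)^k$ histories, so $\ln|\Pi|\le2(2m)^k$, and the same lemmas bound the regret. Appendix A gives the implementation. ∎

Since $\alpha_k\ge k/(2m)$, part 2 attains ratio $C/m$ in polynomial time, with polynomial regret, for every constant $C$.

**Corollary 1.** *Consider a single resource with hidden activity times.*

1. *Fix $\varepsilon\in(0,1)$, and let $\log T=\omega(\log m)$ and $\log T=o(m)$. For large $m$, ratio $(1-\varepsilon)\log_2T/m$ is attainable with regret at most $T^{1-\varepsilon/5}$. At ratio $(1+\varepsilon)\log_2T/m$, every algorithm has regret at least $T/m=T^{1-o(1)}$ on some input.*
2. *Polynomial $\alpha$-regret is attainable if and only if $\alpha=O(\log m/m)$.*

*Proof.* For part 1, take $k=\lfloor(1-\varepsilon/2)\log_2T\rfloor$ in Theorem 4. For large $m$, we have $\alpha_k\ge(1-\varepsilon)\log_2T/m$, and the regret is at most $2m^2T^{1-\varepsilon/4}\le T^{1-\varepsilon/5}$. Conversely, $L=(1+o(1))\log_2T$, so Theorem 1 gives an input with $\mathrm{OPT}=T$ and $\mathrm{ALG}\le(1+\varepsilon/2)T\log_2T/m$. The regret on this input is at least $\frac\varepsilon2T\log_2T/m\ge T/m$.

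For part 2, sufficiency follows from Theorem 4 with $k=O(\log m)$. For necessity, take $T=\lceil m^{(c+1)/\gamma}\rceil$, so that $m^cT^{1-\gamma}\le T/m$. Theorem 2 then gives $\alpha\le(112L+1)/m=O(\log m/m)$. ∎

## 5 Lower Bounds for Polynomial-Time Algorithms

In this section, *efficient* means running in time polynomial in $m$ and $T$.

### 5.1 Announced Activity Times

We use the following assumption. Candidate constructions go back to Goldreich (2000), and it is one of the assumptions of Jain, Lin and Sahai (2021).

**Assumption 1 (Generators in $\mathsf{NC}^0$ with polynomial stretch).** For some $\xi>0$ there are maps $G_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\xi}\rceil}$ in which each output bit depends on a constant number of input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string only with advantage $\lambda^{-\omega(1)}$.

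Composing such a generator with itself a constant number of times preserves security, by a hybrid argument. So, for every constant $s$, there is a generator with at least $\lambda^s$ output bits, each depending on at most $\kappa=\kappa(s)$ input bits.

**Theorem 5.** *Under Assumption 1, for all $c,\gamma>0$ there is a constant $C$ with the following property. For a single resource with announced activity times, no efficient algorithm has $(C/m)$-regret at most $m^cT^{1-\gamma}$ for all large $m$ and all $T$. In particular, no efficient algorithm has polynomial $\alpha$-regret with $\alpha=\omega(1/m)$.*

*Proof.* Fix $s>4(c+1)/\gamma+4$, and let $G$ be the corresponding generator, with locality $\kappa$. For a large seed length $\lambda$, set

$$h=\lceil4\log_2\lambda\rceil,\quad W=2^h,\quad m=2^{\kappa+3}W,\quad T=\lceil m^{(c+1)/\gamma}\rceil,\quad C=2^{\kappa+4}+1.$$

Then $N=T(W-1)\le\lambda^s$, and we use the first $N$ output bits. Write output bit $o$ as $\phi_o(x_{i_1(o)},\dots,x_{i_\kappa(o)})$.

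The winning prize of each stage will be a leaf of a binary tree, reached by following pseudorandom bits. The difficulty is to let a fixed set evaluate these bits using only $O(W)$ elements.

**Balancing.** Take a complete binary tree of depth $h$. Choose a uniformly random bijection $(t,v)\mapsto o(t,v)$ from pairs of a stage and an internal node to $[N]$. Let $f_{r,i}$ be the fraction of outputs $o$ with $i_r(o)=i$.

Fix a stage $t$, a depth $j<h$, and indices $r\in[\kappa]$ and $i\in[\lambda]$. The number of nodes $v$ at depth $j$ with $i_r(o(t,v))=i$ is hypergeometric with mean $2^jf_{r,i}$. By Hoeffding's inequality for sampling without replacement, it exceeds

$$B_{j,r,i}=\lfloor2^jf_{r,i}+W^{2/3}\rfloor$$

with probability at most $\exp(-2W^{1/3})$. There are only polynomially many tuples $(t,j,r,i)$. We can therefore fix a bijection for which none of these bounds is exceeded.

**Elements.** A *switch* is a pair of consecutive elements with a label in $[\lambda]$. Its first element represents the bit $1$, and its second represents the bit $0$.

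For each $j<h$, $r\in[\kappa]$ and $u\in\{0,1\}^{r-1}$, create a region $(j,u)$ that contains $B_{j,r,i}$ switches with label $i$, for every $i$. Order the regions by $j$ and then by $r$. Put one start element before them. After them, put $W$ prizes with activity time $m$, one for each leaf. For large $\lambda$, the number of switches is at most

$$2^\kappa\big(W+h\lambda W^{2/3}\big)\le2^{\kappa+1}W.$$

There are thus at most $m$ elements, and we pad to exactly $m$ as before.

**Activity times.** Consider stage $t$, a node $v$ at depth $j<h$, and a string $u\in\{0,1\}^{r-1}$ with $r\le\kappa$. Assign to $(v,u)$ its own switch in region $(j,u)$, with label $i_r(o(t,v))$. The balancing step guarantees that there are enough switches. Pointing to a switch will mean pointing to its first element.

The element representing bit $b$ in the switch of $(v,u)$ points as follows.

- If $r<\kappa$, it points to the switch of $(v,ub)$.
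- If $r=\kappa$, let $v'$ be the child of $v$ on side $\phi_{o(t,v)}(ub)$. The element points to the switch of $(v',\emptyset)$, or to prize $v'$ if $v'$ is a leaf.

The start element points to the switch of $(\text{root},\emptyset)$, and unassigned elements have activity time $0$. All pointers go forward, and none depends on the seed.

**The distinguisher.** Given $y\in\{0,1\}^N$, let $z_t$ be the leaf reached from the root by taking side $y_{o(t,v)}$ at each node $v$. Give prize $z_t$ weight $1$ in stage $t$, and give all other elements weight $0$. Run the algorithm on this input, and accept with probability equal to its total reward divided by $T$. With the activity times and the bijection hardwired, this is a polynomial-size circuit.

If $y$ is uniform, the $z_t$ are independent and uniform. The algorithm selects at most one prize per stage, so the acceptance probability is at most $1/W$.

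Now suppose that $y=G(x)$. Let $S_x$ contain the start element, all prizes, the second element of every switch, and the first element of every switch whose label $i$ has $x_i=1$. On reaching a switch with label $i$, this set selects the element representing $x_i$. It therefore evaluates $y_{o(t,v)}$ at each node that it visits, and it selects $z_t$. Hence $\mathrm{OPT}=T$, and the assumed regret bound gives acceptance probability at least

$$\frac Cm-m^cT^{-\gamma}\ge\frac{C-1}m=\frac2W.$$

The advantage is at least $1/W\ge1/(2\lambda^4)$, which contradicts Assumption 1. ∎

### 5.2 A Weaker Benchmark

The sets used so far rely on being blocked at the right moments. Some hardness remains even if the benchmark is paid only when none of its elements is blocked. Define

$$\mathrm{OPT}^-=\max_{S\subseteq\mathcal E}\ \sum_{t:\,S\in\mathcal I^{\mathbf d_t}}\ \sum_{e\in S}w_{t,e}.$$

**Theorem 6.** *Consider a single resource with hidden activity times, where $(\mathbf w_t,\mathbf d_t)$ is also revealed in full after stage $t$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for every fixed $\varepsilon\in(0,1)$ no efficient algorithm has polynomial $m^{-1+\varepsilon}$-regret against $\mathrm{OPT}^-$.*

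The proof, in Appendix B, is a reduction from maximum independent set.

## 6 Conclusion and Future Work

Against the best fixed set executed greedily, the guarantees for repeated fully dynamic online selection depend on the activity times being fixed. For one resource, hidden changes of a single time unit reduce the ratio attainable with polynomial regret from $1$ to $\Theta(\log m/m)$. Under Assumption 1, efficient algorithms are limited to $\Theta(1/m)$ even when arbitrary changes are announced.

Three questions remain open.

- We do not know the leading constant of the optimal ratio when $\log T=\Theta(m)$.
- For general matroids and graph matchings with hidden activity times, our bounds leave a gap between $1/m$ and $O(\log m/m)$.
- Against $\mathrm{OPT}^-$, we prove only a computational lower bound. A constant ratio with polynomial regret may be possible there with unlimited computation.

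## Appendix A: Omitted Proofs from Section 4

We implement Algorithm 1 for the class of all $k$-step policies, by dynamic programming in the style of Takimoto and Warmuth (2003).

Histories and traces form a forest with $m^{O(k)}$ nodes, whose roots are the starts and whose leaves are the traces. For each trace $\theta$, store the sum $\Lambda(\theta)$ of $\ell_s/Q_s$ over past stages $s$ with $\theta_s=\theta$. The cumulative estimated loss of a policy is the sum of $\Lambda(\theta)$ over the traces consistent with it. Define

$$Z(\theta)=e^{-\eta\Lambda(\theta)},\qquad Z(H)=\frac12\sum_{a\in\{0,1\}}\prod_pZ(H,a,p),$$

where $H$ is a history and $p$ ranges over the positions that can follow decision $a$.

A uniformly random policy makes independent fair decisions at distinct histories. By induction from the leaves, $Z(H)$ is therefore the mean of $\exp(-\eta\sum_\theta\Lambda(\theta))$, where the sum is over the traces that extend $H$ and agree with the policy from $H$ onward.

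It follows that $q_t$ chooses start $j$ with probability proportional to $Z(j)$. Given consistency with $H$, it takes decision $a$ at $H$ with probability $\prod_pZ(H,a,p)/(2Z(H))$. The algorithm samples these choices as the stage unfolds, and $Q_t$ is the product of their probabilities. Computing all values of $Z$ takes $m^{O(k)}$ arithmetic operations. This completes the proof of Theorem 4. ∎

## Appendix B: Omitted Proofs from Section 5

*Proof of Theorem 6.* For every $\varepsilon'>0$, it is NP-hard to approximate the maximum independent set of an $m$-vertex graph within $m^{1-\varepsilon'}$ (Zuckerman 2007, derandomizing Håstad 1999). Let $\Gamma$ be a graph on $[m]$ with a maximum independent set $I$, and put $\alpha=m^{-1+\varepsilon}$.

In stage $t$, draw a uniform vertex $v_t$ and give it weight $1$. Give its earlier neighbors activity time $m$. All other weights and activity times are $0$. If $v_t\in I$, then every element of $I$ has activity time $0$, so $I$ is feasible and earns $1$. Hence $\mathbb E\,\mathrm{OPT}^-\ge T|I|/m$.

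Fix the state of the algorithm at the start of stage $t$, together with its random bits. Let $J_t$ be the set of vertices $v$ such that it would select $v$ if $v_t=v$. We can compute $J_t$ by $m$ simulations.

We claim that $J_t$ is independent. Suppose that $u<v$ are adjacent and both lie in $J_t$. In the run with $v_t=u$, every element selected before $u$ reports weight $0$ and activity time $0$, since otherwise $u$ would be blocked. The same holds before $v$ in the run with $v_t=v$. The two runs thus agree up to and including the decision on $u$. So $u$ is selected in the second run, where it blocks $v$, a contradiction.

The expected reward is $\sum_t\mathbb E|J_t|/m$. Suppose that the regret is at most $m^cT^{1-\gamma}$, and take $T=\lceil(2m^{c+2})^{1/\gamma}\rceil$. For a uniform stage $t$,

$$\mathbb E|J_t|\ge\alpha|I|-\frac1{2m}\ge\frac{\alpha|I|}2.$$

Since $|J_t|\le m$, we have $|J_t|\ge\alpha|I|/4$ with probability at least $1/(4m^2)$. Polynomially many repetitions therefore give a $4m^{1-\varepsilon}$-approximation with high probability, which implies $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
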